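# Training Wasserstein-1/Wasserstein-2 proximal flows: global convergence via an integrable system of balance laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that adversarial training of the $\mathcal W_1\oplus\mathcal W_2$ proximal generative flows of Gu, Katsoulakis, Rey-Bellet and Zhang converges to the global optimum. The flow is deterministic, the target is any distribution with a first moment, and training is gradient descent on the velocity field in the kinetic-energy metric. Although the training equation develops shocks, it is a system of balance laws that can be solved explicitly for every history of discriminators. With an optimized discriminator, training converges exponentially at a rate that does not depend on the dimension or the target. With a discriminator trained simultaneously, it converges for every ratio of learning rates. In both cases the Hamilton–Jacobi residual obeys an exact pointwise decay law. We also give a discrete algorithm with small noise that reaches relative accuracy $\delta$ in $O(d^2\delta^{-5})$ updates. Each update is a regression whose required accuracy depends on the intrinsic dimension of the data. Finally, we find the sharp number of Euler steps that excludes spurious stationary points.

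## 1 Introduction

A continuous-time generative flow moves a reference distribution $\rho_0$ along an ODE $\dot x=v(x,t)$. To learn a target $\pi$ that may be supported on a manifold, Gu, Katsoulakis, Rey-Bellet and Zhang [1] minimize

$$
D_f^{\Gamma_L}(\rho(\cdot,T)\,\|\,\pi)+\frac\lambda2\int_0^T\!\!\int|v|^2\rho\,dx\,dt,\qquad \partial_t\rho+\nabla\cdot(\rho v)=0. \tag{1}
$$

The first term is the Wasserstein-1 proximal of an $f$-divergence [2], evaluated by an $L$-Lipschitz discriminator. The second produces a Wasserstein-2 proximal [3, 4]. They prove that smooth solutions of the optimality conditions on the torus are unique. From this they argue heuristically that gradient training should find the optimal flow without oscillating.

Uniqueness does not imply that conclusion. The objective is nonconvex in $v$, and the discriminator changes during training. Moreover, the gradient has one derivative fewer than $v$, and a deterministic flow has no diffusion to restore it. Even a target with two atoms can make the velocity discontinuous as soon as training starts.

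In this paper we prove the conclusion for training in function space. Let $s$ be training time and $V$ the cost-to-go of the current flow. Our starting point is that gradient descent takes the **conservative form**

$$
(\partial_s+\lambda)\,v=-\nabla V,\qquad(\partial_s+\lambda)\,\tfrac12|v|^2=\partial_tV. \tag{2}
$$

This form remains meaningful across shocks, and it can be integrated in $s$. The $\mathcal W_2$ proximal supplies the damping $\lambda$. The $\mathcal W_1$ proximal keeps the terminal data uniformly Lipschitz, so that solutions exist for all training times.

### 1.1 Contributions

- We prove that (2) is **globally well-posed** for every history of discriminators, and we give its solution. The Hamilton–Jacobi (HJ) residual, which [1] monitors numerically, is multiplied by exactly $e^{-\lambda s}$ (Theorem 3.1).
- We prove **global convergence of adversarial training** from any smooth bounded initialization, with no regularity assumption on the target or on the iterates (Theorem 4.1). This is the main result.
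- We prove a **polynomial iteration bound** for a scheme that is discrete in both times and uses inexact gradients (Theorem 5.1).
- We find the **sharp threshold** between depth and noise for the absence of spurious stationary points (Theorem 6.1).

### 1.2 Related work

The closest results concern control of nondegenerate diffusions. Zhou and Lu [6] prove global convergence of a policy gradient flow. Sethi and Šiška [7] prove well-posedness and exponential convergence of mirror descent for a fixed smooth terminal cost, and leave its discretization open. Our Lyapunov function is the deterministic version of theirs. Zhou, Zhou and Hu [8] treat mean-field games, assuming uniform ellipticity and uniform derivative bounds on the iterates.

Bai, Chaintron, Ren and Wang [9] identify policy gradient descent, including for mean-field costs, with entropic mirror descent on path space. Blessing et al. [10] show that trust-region updates interpolate path laws geometrically. Formula (12) below is a zero-noise counterpart of these descriptions. Their tool, relative entropy between path laws, is infinite for distinct deterministic flows.

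Without ellipticity, linear convergence is known under conditions such as a short horizon or a sufficiently strong control penalty [11]. Tang, Tran and Zhang [12] add numerical viscosity because deterministic policy iteration is not well-posed in general. Fictitious play [14] avoids the difficulty by solving an HJ equation at every iteration. Simultaneous adversarial training can fail to converge even for a point target [5]. We know of no earlier global existence and convergence theorem for adversarial gradient training of deterministic flows with general targets.

Several ingredients are borrowed. The residual law reflects the relation between policy iteration and Newton's method [13]. Section 5 uses the performance difference identity and restart distributions [15, 16], and the averaging weights of [17].

## 2 Wasserstein proximals as a zero-sum game

Throughout, $\rho_0$ and $\pi$ are probability measures on $\mathbb R^d$ with finite first moments, and $\rho_0$ is absolutely continuous. We fix $L,\lambda,T>0$ and set $c=L/\lambda$. The projection onto the ball $\{|a|\le c\}$ is denoted by $\Pi$. The function $f$ is convex, lower semicontinuous and finite near $1$, with $f(1)=0$.

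Let $\Gamma$ be the set of $L$-Lipschitz functions vanishing at $0$. It is a compact convex subset of the Hilbert space $\mathcal H=L^2(\mathcal N(0,I_d))$. On $\Gamma$, convergence in $\mathcal H$ is locally uniform convergence. The dual formula used for training in [1] reads

$$
D_f^{\Gamma_L}(\rho\|\pi)=\max_{\phi\in\Gamma}\{\mathbb E_\rho\phi-\Lambda(\phi)\},\qquad
\Lambda(\phi)=\min_{z\in\mathbb R}\{\mathbb E_\pi f^\star(\phi+z)-z\}.
$$

The function $f^\star(y)-y$ is nonnegative and grows at least linearly in $|y|$. With Fatou's lemma, this shows that $\Lambda$ is lower semicontinuous and that both extrema are attained. Also, $\Lambda$ is convex, $\Lambda(0)=0$, and $\Lambda(\phi)\ge\mathbb E_\pi\phi$. Hence the divergence lies in $[0,L\mathcal W_1(\rho,\pi)]$, and it is $L$-Lipschitz in $\rho$ for $\mathcal W_1$.

For a random path $\gamma$ of finite expected energy with $\gamma(0)=X\sim\rho_0$, define

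$$
\mathcal L(\gamma,\phi)=\mathbb E\Big[\frac\lambda2\int_0^T|\dot\gamma|^2dt+\phi(\gamma(T))\Big]-\Lambda(\phi),\qquad J(\gamma)=\max_{\phi\in\Gamma}\mathcal L(\gamma,\phi). \tag{3}
$$

On trajectories of $v$, the value $J$ is (1). Adding a constant to $\phi$ does not change $\mathcal L$, so we sometimes omit the normalization. Put $J^*=\inf J$.

**Lemma 2.1 (The optimal flow).** *The functional $J$ has a unique minimizer $\gamma^*(t)=X+ta^*$, where $a^*$ is a function of $X$ and $|a^*|\le c$. The law of $\gamma^*(t)$ is absolutely continuous for $t<T$. There is $\phi^*\in\Gamma$ such that*

$$
\mathcal L(\gamma^*,\phi)\le J^*\le\mathcal L(\gamma,\phi^*)\quad\text{for all }\gamma,\phi. \tag{4}
$$

*If $\mathcal M=\operatorname{supp}\pi$ is compact, then $a^*=\Pi((Y-X)/T)$ for a random variable $Y\in\mathcal M$.*

*Proof.* Replace a path by the line with velocity $\Pi((\gamma(T)-X)/T)$. This does not increase any $\mathcal L(\cdot,\phi)$, by Jensen's inequality and because $\frac\lambda2(q^2-c^2)\ge L(q-c)$ for $q\ge c$.

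The laws of pairs $(X,a)$ with $X\sim\rho_0$ and $|a|\le c$ form a compact convex set. For these laws, every maximizer in (3) lies in the compact convex set $\{\Lambda\le L(\mathbb E|X|+cT)\}$. Sion's minimax theorem gives a minimizer and (4).

Every minimizer of $J$ minimizes $\mathcal L(\cdot,\phi^*)$. It is therefore almost surely a line whose endpoint $Z$ minimizes $\phi^*(z)+\frac{\lambda}{2T}|z-X|^2$. Thus $Z$ is a subgradient at $X$ of the finite convex function
$$x\mapsto\sup_z\{x\cdot z-\tfrac12|z|^2-\tfrac T\lambda\phi^*(z)\}.$$
Differentiability almost everywhere gives uniqueness. By monotonicity of subgradients, $X$ is a $\frac T{T-t}$-Lipschitz function of $\gamma^*(t)$, which gives absolute continuity.

For compact $\mathcal M$, set $\hat\phi(z)=\min_{y\in\mathcal M}\{\phi^*(y)+L|z-y|\}$. This function dominates $\phi^*$ and equals it on $\mathcal M$, so it also satisfies (4). Choose $Y$ measurably to attain the minimum at $Z$. Then $Z$ minimizes $L|z-Y|+\frac\lambda{2T}|z-X|^2$, which gives the last claim. ∎

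## 3 Adversarial training as a system of balance laws

### 3.1 Background on gradient descent for flows

Given a smooth field $v$ and a discriminator $\phi$, the cost-to-go solves

$$
\partial_tV+v\cdot\nabla V+\tfrac\lambda2|v|^2=0,\qquad V(\cdot,T)=\phi. \tag{5}
$$

The first variation of $\mathcal L$ in a direction $w$ is $\iint(\lambda v+\nabla V)\cdot w\,\rho\,dx\,dt$. Here $\nabla V$ is the adjoint state computed by backpropagation. Gradient descent in the kinetic-energy metric $L^2(\rho\,dx\,dt)$ is therefore

$$
\partial_sv=-(\lambda v+\nabla V). \tag{6}
$$

We impose (6) on the whole space, including where $\rho$ vanishes. The initial field is an arbitrary $b\in C_b^2(\mathbb R^d\times[0,T];\mathbb R^d)$.

When $v$ jumps, so does $V$, and the product $v\cdot\nabla V$ is undefined. For smooth solutions, however, (6) gives $v\cdot\nabla V=-\partial_s\frac12|v|^2-\lambda|v|^2$. Hence (5)–(6) is equivalent to (2), which contains no such product.

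**Definition 3.1.** Let $s\mapsto\phi_s\in\Gamma$ be Borel. An *admissible solution* consists of fields $v_s\in L^\infty(\mathbb R^d\times(0,T))$, $s\ge0$, and a jointly measurable function $V_s(x,t)$ with the following properties.

(a) For every $s$, in the sense of distributions,
$$e^{\lambda s}v_s-b=-\nabla\!\int_0^se^{\lambda r}V_r\,dr,\qquad \tfrac12\big(e^{\lambda s}|v_s|^2-|b|^2\big)=\partial_t\!\int_0^se^{\lambda r}V_r\,dr.$$

(b) $|V_s(x,t)-\phi_s(x)|\le C_s(T-t)$, with $C_s$ locally bounded in $s$.

(c) For every $s$ and $T'<T$, the distribution $\nabla\cdot v_s$ is bounded below on $\mathbb R^d\times(0,T')$.

Condition (a) is (2) integrated in $s$, and (b) is the terminal condition. Condition (c) is an entropy condition: the flow may tear, but it may collapse onto a manifold only at time $T$. Classical solutions of (5)–(6) are admissible if $v$ and $Dv$ are bounded locally uniformly in $s$.

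### 3.2 The training equation is globally well-posed and explicitly solvable

For $\theta\in[0,1]$ and a $c$-Lipschitz function $p$, define

$$
\ell_\theta(x,t,a)=\tfrac\theta2|a-b(x,t)|^2+\tfrac{1-\theta}2|a|^2,\qquad
A^{\theta,p}_t(\gamma)=\int_t^T\ell_\theta(\gamma,\tau,\dot\gamma)\,d\tau+p(\gamma(T)),
$$

$$
u^{\theta,p}(x,t)=\min_{\gamma(t)=x}A^{\theta,p}_t(\gamma),\qquad v^{\theta,p}=\theta b-\nabla u^{\theta,p}. \tag{7}
$$

**Theorem 3.1 (Solution of the training equation).** *Let $s\mapsto\phi_s\in\Gamma$ be any Borel curve, and set*
$$\theta_s=e^{-\lambda s},\qquad p_s=\int_0^se^{-\lambda(s-r)}\phi_r\,dr.$$

1. **Global well-posedness.** *Up to null sets there is exactly one admissible solution, and $v_s=v^{\theta_s,p_s}$.*
2. **$V$ is the cost-to-go.** *Up to null sets, $v_s$ has exactly one flow that preserves absolute continuity before time $T$. For almost every $(s,x,t)$, its trajectory $\gamma$ from $(x,t)$ satisfies*
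$$V_s(x,t)=C_s(\gamma):=\frac\lambda2\int_t^T|\dot\gamma|^2d\tau+\phi_s(\gamma(T)).$$
3. **The HJ residual decays exactly.** *If $b=-\nabla U_0/\lambda$ with $U_0\in C^1$, then $v_s=-\nabla U_s/\lambda$ for a potential satisfying $U_s(\cdot,T)=\theta_sU_0(\cdot,T)+\lambda p_s$ and*
$$
-\partial_tU_s+\frac{|\nabla U_s|^2}{2\lambda}=e^{-\lambda s}\Big(-\partial_tU_0+\frac{|\nabla U_0|^2}{2\lambda}\Big)\quad\text{a.e.} \tag{8}
$$

Note that $p_s$ is $c$-Lipschitz. We first collect the facts that we need about (7). They are classical in nature [18], and we include proofs to obtain uniform constants.

**Lemma 3.1.** *Write $u=u^{\theta,p}$ and $v=v^{\theta,p}$. The following hold with constants independent of $(\theta,p)$.*

*(i) Minimizers exist and have bounded velocity and acceleration. The function $u$ is Lipschitz, and $D_x^2u\le C/(T-t)$.*

*(ii) If $t<T$ and $u(\cdot,t)$ is differentiable at $x$, the minimizer from $(x,t)$ is unique and solves $\dot\gamma=v(\gamma,\tau)$ on $[t,T)$. If also $\theta_n\to\theta$ and $p_n\to p$ locally uniformly, the corresponding minimizers converge to it in $C^1$.*

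*(iii) At every point where $u$ is differentiable,*
$$\partial_tu=\tfrac12|\theta b-\nabla u|^2-\tfrac\theta2|b|^2. \tag{9}$$
*Every random $H^1$ path with absolutely continuous marginals before time $T$ satisfies*
$$A_t^{\theta,p}(\gamma)-u(\gamma(t),t)=\frac12\int_t^T|\dot\gamma-v(\gamma,\tau)|^2d\tau\quad\text{a.s.} \tag{10}$$

*(iv) Let $\bar u$ be Lipschitz, solve (9) a.e., and equal $p$ at time $T$. If $\Delta\bar u$ is bounded above on $\mathbb R^d\times(0,T')$ for every $T'<T$, then $\bar u=u$.*

*Proof.* (i) The direct method gives a minimizer. Its momentum $m=\dot\gamma-\theta b$ solves the Euler–Lagrange equation
$$\dot m=-\theta(Db)^\top\big(m-(1-\theta)b\big).$$
Varying the endpoint gives $|m(T)|\le c$. Gronwall's inequality then bounds $m$, and hence $\dot\gamma$ and $\ddot\gamma$. The competitor $\gamma(\tau)+\frac{T-\tau}{T-t}z$ gives, for $|z|\le1$,

$$
u(x+z,t)\le u(x,t)-m(t)\cdot z+C|z|^2/(T-t). \tag{11}
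$$

This proves semiconcavity and the Lipschitz bound in $x$. Dynamic programming and the speed bound give the Lipschitz bound in $t$.

(ii) At a point of differentiability, (11) forces $m(t)=-\nabla u(x,t)$. This determines the minimizer and gives $\dot\gamma(t)=v(x,t)$. Convergence follows from compactness in $C^1$, since limits of minimizers are minimizers.

For $t<\tau<T$, the minimizer from $(\gamma(\tau),\tau)$ is also unique, because its concatenation with $\gamma|_{[t,\tau]}$ solves the Euler–Lagrange equation. By compactness, every limit of gradients of $u(\cdot,\tau)$ at points tending to $\gamma(\tau)$ equals $-m(\tau)$. A semiconcave function with a single limiting gradient at a point is differentiable there. Thus $\dot\gamma(\tau)=v(\gamma(\tau),\tau)$.

(iii) Differentiating $u$ along a minimizer gives $\partial_tu+v\cdot\nabla u+\ell_\theta(v)=0$, which is (9). Completing the square yields
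$$\partial_tu+a\cdot\nabla u+\ell_\theta(a)=\tfrac12|a-v|^2\qquad(a\in\mathbb R^d).$$
By Fubini's theorem, the random path almost surely lies at points of differentiability for almost every $\tau$. Integration gives (10).

(iv) Mollify $\bar u$ in $(x,t)$ to obtain $u^\varepsilon$. Set
$$v^\varepsilon=\theta b-\nabla u^\varepsilon,\qquad e^\varepsilon=\partial_tu^\varepsilon-\tfrac12|v^\varepsilon|^2+\tfrac\theta2|b|^2.$$
The functions $e^\varepsilon$ are uniformly bounded and tend to zero a.e. Jensen's inequality gives $e^\varepsilon\ge-C\varepsilon$. For $0<t<T'<T$, small $\varepsilon$, and any path from $(x,t)$,
$$u^\varepsilon(\gamma(T'),T')-u^\varepsilon(x,t)+\int_t^{T'}\ell_\theta=\int_t^{T'}\big(\tfrac12|\dot\gamma-v^\varepsilon|^2+e^\varepsilon\big).$$
Take a minimizer of (7), and let $\varepsilon\to0$ and then $T'\to T$. This gives $\bar u\le u$.

Next take the trajectory $\gamma^\varepsilon_x$ of $v^\varepsilon$. Since $|\bar u-u|\le C(T-T')$ at time $T'$, dynamic programming gives
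$$u(x,t)-\bar u(x,t)\le C(T-T')+C\varepsilon+\int_t^{T'}e^\varepsilon(\gamma_x^\varepsilon(\tau),\tau)\,d\tau.$$
On $[t,T']$, the fields $v^\varepsilon$ are bounded and their divergences are bounded below, uniformly in $\varepsilon$. The Jacobians of their flows are therefore bounded below. After integration over $x$ in a ball, the last term tends to zero. Letting $T'\to T$ gives $u=\bar u$. ∎

We now prove Theorem 3.1.

*Proof.* Write $u_s=u^{\theta_s,p_s}$.

*Uniqueness.* Given an admissible solution, put $\bar u_s=\int_0^se^{-\lambda(s-r)}V_r\,dr$. By (a),
$$v_s=\theta_sb-\nabla\bar u_s,\qquad\partial_t\bar u_s=\tfrac12|v_s|^2-\tfrac{\theta_s}2|b|^2.$$
Thus $\bar u_s$ has a Lipschitz representative solving (9). Its terminal value is $p_s$ by (b), and (c) bounds its Laplacian above. Lemma 3.1(iv) gives $\bar u_s=u_s$. This determines $v$ and $V$.

*Existence.* Since $e^{\lambda s}-1=\lambda\int_0^se^{\lambda r}dr$, we have

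$$
e^{\lambda s}u_s(x,t)=\min_{\gamma(t)=x}\mathcal A_s(\gamma),\qquad
\mathcal A_s(\gamma):=\frac12\int_t^T|\dot\gamma-b(\gamma,\tau)|^2d\tau+\int_0^se^{\lambda r}C_r(\gamma)\,dr. \tag{12}
$$

Choose minimizers $\gamma_s^{x,t}$ measurably and define $V_s(x,t)=C_s(\gamma_s^{x,t})$. Fix $(x,t)$. The function $s\mapsto e^{\lambda s}u_s(x,t)$ vanishes at $0$, and it is locally Lipschitz by the speed bound.

Almost every $s$ is a Lebesgue point of $r\mapsto\phi_r(y)$ for all rational $y$, and hence for all $y$. Take such an $s$ at which $e^{\lambda s}u_s(x,t)$ is differentiable. We have $e^{\lambda r}u_r(x,t)\le\mathcal A_r(\gamma^{x,t}_s)$ for all $r$, with equality at $r=s$. The two derivatives at $s$ therefore agree. Integrating them gives

$$
e^{\lambda s}u_s(x,t)=\int_0^se^{\lambda r}V_r(x,t)\,dr. \tag{13}
$$

Now (a) follows from (7), (9) and (13). Conditions (b) and (c) follow from Lemma 3.1(i).

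*The flow.* By Lemma 3.1(ii), the minimizers from almost every $x$ are trajectories of $v_s$. By semiconcavity, two of them satisfy
$$\tfrac d{d\tau}|\gamma-\gamma'|^2\ge-\tfrac C{T-\tau}|\gamma-\gamma'|^2.$$
The flow thus has a Lipschitz inverse before time $T$, so it preserves absolute continuity. Conversely, (10) shows that any such flow consists of minimizers.

*The residual.* Take $U_s=\theta_sU_0+\lambda u_s$. Then $v_s=-\nabla U_s/\lambda$, and (9) gives
$$-\partial_tU_s+\tfrac\lambda2|v_s|^2=\theta_s\big(-\partial_tU_0+\tfrac\lambda2|b|^2\big).\qquad∎$$

**Remark 3.1 (Why the $\mathcal W_2$ proximal erases the initialization).** For the one-form $\alpha=v\cdot dx-\frac12|v|^2dt$, system (2) says $(\partial_s+\lambda)\alpha=-dV$. Hence $d\alpha_s=e^{-\lambda s}d\alpha_0$, an analogue of Kelvin's circulation theorem. The components of $d\alpha$ are the vorticity and $\partial_tv+\nabla\frac12|v|^2$, which vanish for straight potential flows. When $\lambda=0$, training conserves both defects.

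## 4 Combining the two proximals yields global convergence

Let $\gamma_s$ be the trajectory of $v_s$ starting from $X\sim\rho_0$. We close the system with either of two rules for the discriminator.

**(I) Inner maximization, as in [1].** For almost every $s$, the function $\phi_s$ maximizes $\mathcal L(\gamma_s,\cdot)$ over $\Gamma$.

**(II) Simultaneous ascent.** Starting from any $\phi_0\in\Gamma$ with $\Lambda(\phi_0)<\infty$, the discriminator follows projected gradient ascent in $\mathcal H$ at rate $\beta>0$. We use the usual integrated formulation: for all $\chi\in\Gamma$ with $\Lambda(\chi)<\infty$ and all $s<s'$,

$$
\|\phi_{s'}-\chi\|_{\mathcal H}^2-\|\phi_s-\chi\|^2_{\mathcal H}\le2\beta\int_s^{s'}\big[\mathcal L(\gamma_r,\phi_r)-\mathcal L(\gamma_r,\chi)\big]dr. \tag{14}
$$

We measure the velocity error along the optimal flow:
$$B_s=\frac12\,\mathbb E\int_0^T|v_s(\gamma^*(t),t)-a^*|^2dt.$$
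In every dimension and for every target, $B_0\le\frac T2(\|b\|_\infty+c)^2$.

**Theorem 4.1 (Global convergence of adversarial training).** *Under the assumptions of Section 2, the following hold for every initial field $b\in C_b^2$.*

1. **Training never breaks down.** *Under each of the rules (I) and (II), an admissible solution exists for all $s\ge0$.*
2. **Inner maximization converges exponentially.** *Along every solution of (I), $J(\gamma_s)$ is nonincreasing and*
$$B_s+\frac{1-e^{-\lambda s}}\lambda\big(J(\gamma_s)-J^*\big)\le e^{-\lambda s}B_0. \tag{15}$$
3. **Simultaneous training converges at every learning rate.** *Along every solution of (II), $B_s\to0$ and*
$$B_s+\lambda\int_0^sB_r\,dr\le B_0+\frac{\|\phi_0-\phi^*\|_{\mathcal H}^2}{2\beta}. \tag{16}$$
4. **The generated trajectories converge.** *Under either rule, $\mathbb E\sup_t|\dot\gamma_s(t)-a^*|^2\to0$ and $J(\gamma_s)\to J^*$.*

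Optimal discriminators need not be unique, and we do not claim uniqueness for the coupled dynamics. The conclusions hold for every solution. The proof rests on an exact identity that takes the place of convexity in $v$.

**Lemma 4.1.** *For every Borel curve of discriminators,*
$$e^{\lambda s}B_s=B_0+\int_0^se^{\lambda r}\,\mathbb E\big[C_r(\gamma^*)-C_r(\gamma_r)\big]dr. \tag{17}$$
*Moreover, for $s<s'$,*
$$\int_s^{s'}e^{\lambda r}\,\mathbb E\big[C_r(\gamma_r)-C_r(\gamma_s)\big]dr\le0. \tag{18}$$

*Proof.* By Lemma 2.1, identity (10) applies to $\gamma^*$. It gives
$$e^{\lambda s}B_s=\mathbb E\big[\mathcal A_s(\gamma^*)-e^{\lambda s}u_s(X,0)\big]. \tag{19}$$
Substituting (12) and (13) proves (17). The same formulas give
$$\int_s^{s'}e^{\lambda r}C_r(\gamma_r)\,dr=\mathcal A_{s'}(\gamma_{s'})-\mathcal A_s(\gamma_s)\le\mathcal A_{s'}(\gamma_s)-\mathcal A_s(\gamma_s)=\int_s^{s'}e^{\lambda r}C_r(\gamma_s)\,dr.$$
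Taking expectations proves (18). ∎

We now prove Theorem 4.1.

*Proof.* Under either rule, $\Lambda(\phi_r)$ is finite for almost every $r$. Differences of $\mathbb EC_r$ are then differences of $\mathcal L(\cdot,\phi_r)$.

*Part 2.* Write $J_s=J(\gamma_s)$. This function is continuous, by Lemma 3.1(ii) and bounded convergence. For almost every $r$ we have $\mathcal L(\gamma_r,\phi_r)=J_r$ and $\mathcal L(\gamma_s,\phi_r)\le J_s$. Hence (18) gives
$$\int_s^{s'}e^{\lambda r}(J_r-J_s)\,dr\le0.$$
Suppose $J_{s_0}<J_{s'}$ for some $s_0<s'$. Let $s$ be the last point of $[s_0,s']$ at which $J_s=J_{s_0}$. The integrand is then positive on $(s,s']$, a contradiction. Thus $J_s$ is nonincreasing.

Since $\mathcal L(\gamma^*,\phi_r)\le J^*$, identity (17) yields
$$e^{\lambda s}B_s\le B_0-\int_0^se^{\lambda r}(J_r-J^*)\,dr\le B_0-\frac{e^{\lambda s}-1}\lambda(J_s-J^*).$$
This is (15).

*Part 3.* Differentiating (17) gives, almost everywhere,
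$$B_s'+\lambda B_s=\mathcal L(\gamma^*,\phi_s)-\mathcal L(\gamma_s,\phi_s).$$
Integrate this identity, and add (14) with $\chi=\phi^*$, divided by $2\beta$. The terms $\mathcal L(\gamma_r,\phi_r)$ cancel. The remaining integrand is $\mathcal L(\gamma^*,\phi_r)-\mathcal L(\gamma_r,\phi^*)$, which is nonpositive by (4). This proves (16).

The paths $\gamma^*$ and $\gamma_s$ have the same starting point and uniformly bounded speeds. Thus $B_s'$ is bounded. A nonnegative, integrable, Lipschitz function on $[0,\infty)$ tends to zero.

*Part 4.* Every sequence $s_n\to\infty$ has a subsequence along which $p_{s_n}\to p$ locally uniformly. Divide (19) by $e^{\lambda s_n}$ and use $B_{s_n}\to0$. Bounded convergence gives
$$\mathbb E\big[A_0^{0,p}(\gamma^*)-u^{0,p}(X,0)\big]=0.$$
So $\gamma^*$ is almost surely the minimizer for the parameters $(0,p)$. Lemma 3.1(ii) gives $\gamma_{s_n}\to\gamma^*$ in $C^1$ almost surely, and bounded convergence proves both claims.

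*Part 1.* We use a delay of length $1/n$. By Theorem 3.1, a curve $\phi^n$ on $[0,k/n)$ determines $\gamma^n_{k/n}$. On the next interval, freeze the generator at $\bar\gamma^n_s=\gamma^n_{k/n}$ and continue $\phi^n$ as follows.

- Under (I), take a fixed maximizer of $\mathcal L(\bar\gamma_s^n,\cdot)$.
- Under (II), follow the gradient ascent flow of this proper, concave, upper semicontinuous function, extended by $-\infty$ outside $\Gamma$. The flow exists and satisfies (14) with $\bar\gamma^n$ in place of $\gamma$ [19].

Along a subsequence, $\phi^n\rightharpoonup\phi$ in $L^2_{\rm loc}([0,\infty);\mathcal H)$, with $\phi_s\in\Gamma$. For each $s$, the functions $p^n_{\lfloor ns\rfloor/n}$ converge weakly to $p_s$. By compactness they converge locally uniformly. Lemma 3.1(ii) then gives

$$
\sup_{\chi\in\Gamma,\ \Lambda(\chi)<\infty}\big|\mathcal L(\bar\gamma_s^n,\chi)-\mathcal L(\gamma_s,\chi)\big|\to0, \tag{20}
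$$

and these quantities are bounded uniformly in $n$ and $s$.

Under (I), it follows that $\int_0^S\mathcal L(\gamma_s,\phi^n_s)\,ds\to\int_0^SJ(\gamma_s)\,ds$ for every $S$. The map $\psi\mapsto\int_0^S\mathcal L(\gamma_s,\psi_s)\,ds$ is concave, and it is upper semicontinuous by Fatou's lemma. It is therefore weakly upper semicontinuous. Thus $\int_0^S\mathcal L(\gamma_s,\phi_s)\,ds\ge\int_0^SJ(\gamma_s)\,ds$, so $\phi_s$ is a maximizer for almost every $s$.

Under (II), take a countable dense set of functions $\chi$ in $\{\Lambda<\infty\}$. By (14), each map $s\mapsto\|\phi^n_s-\chi\|_{\mathcal H}^2-C_\chi s$ is nonincreasing, with $C_\chi$ independent of $n$. By Helly's theorem, along a further subsequence all these maps converge at every $s$. Points of the compact closure of $\{\Lambda<\infty\}$ are determined by their distances to the chosen functions. Hence $\phi_s^n$ converges for every $s$, to a version of $\phi_s$. Fatou's lemma and (20) let us pass to the limit in (14). ∎

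**Remark 4.1 (Shocks occur).** Take $d=1$, $b=0$, a symmetric $\rho_0$, and $\pi=\frac12(\delta_{-1}+\delta_1)$. By (25) below, the constant curve $\phi_s=L\,\big||x|-1\big|$ solves (I). Formula (7) shows that $v_s$ jumps at $x=0$ for every $s>0$.

## 5 Small noise produces a training algorithm with polynomial iteration complexity

Part of the gradient in (6) is concentrated on shocks, where finitely many deterministic trajectories cannot detect it. A small amount of noise makes it accessible to forward simulation.

### 5.1 An adversarial training algorithm with restarts

Take $K$ Euler steps of size $h=T/K$ and a noise level $\sigma>0$. Put $\kappa=c^2T/\sigma^2$. For Borel fields $v_0,\dots,v_{K-1}$ with $|v_j|\le c$, let
$$Y_{j+1}=Y_j+hv_j(Y_j)+\sigma\sqrt h\,\xi_j,\qquad Y_0\sim\rho_0,$$
where the $\xi_j$ are independent standard Gaussian vectors. Write $Pw(x)=\mathbb Ew(x+\sigma\sqrt h\,\xi)$. The cost-to-go is given by
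$$V_K=\phi,\qquad S_j=PV_{j+1},\qquad Q_j(x,a)=\tfrac\lambda2|a|^2+h^{-1}S_j(x+ha),\qquad V_j(x)=hQ_j(x,v_j(x)).$$
The discrete objectives are $\mathcal L_K(v,\phi)=\mathbb EV_0(Y_0)-\Lambda(\phi)$ and $J_K(v)=\max_{\phi\in\Gamma}\mathcal L_K(v,\phi)$. The gradient corresponding to (6) is
$$g_j(x)=\nabla_aQ_j(x,v_j(x))=\lambda v_j(x)+\nabla S_j(x+hv_j(x)).$$

Suppose that $\operatorname{supp}\pi$ is covered by $N$ closed balls of radius $r$ with centers $y_1,\dots,y_N$. For an empirical target, one can take the data points and $r=0$. The *restart distribution* $\mu_j$ is the law of
$$X+jh\,\Pi\big((y_I-X)/T\big)+\sigma W_{jh}.$$
Here $X\sim\rho_0$, the uniform index $I$, and the Brownian motion $W$ are independent.

**Algorithm 1.** Start from any Borel $v^1$ with $|v^1_j|\le c$. For $n=1,\dots,M$:

1. Find $\phi^n\in\Gamma$ with $\mathcal L_K(v^n,\phi^n)\ge J_K(v^n)-\zeta$.
2. Find Borel fields with $|\hat g^n_j|\le16L\kappa$ and $\frac1K\sum_j\int|\hat g_j^n-g^n_j|^2d\mu_j\le\epsilon^2$.
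3. Set $v_j^{n+1}=\Pi\big(v_j^n-\frac8{\lambda(n+1)}\hat g^n_j\big)$.

Step 2 is a least-squares regression. Simulate forward from $Y_j\sim\mu_j$, and let $C$ be the realized cost from step $j+1$ onward. By Gaussian integration by parts, the label
$$\lambda v_j(Y_j)+\frac{\xi_j\,(C-\phi(Y_j))}{\sigma\sqrt h}$$
has conditional mean $g_j(Y_j)$.

### 5.2 The manifold structure controls the required regression accuracy

Set $\nu=L\sigma\sqrt{dT}$. Subtracting the accumulated noise from the chain gives a competitor in (3) and moves its endpoint by at most $\sigma\sqrt{dT}$ on average. Hence $J_K(v)-J^*+\nu\ge0$ for every $v$.

Let $y_{I^*}$ be a center nearest to the point $Y$ of Lemma 2.1, and put $a=\Pi((y_{I^*}-X)/T)$. Then $|a-a^*|\le r/T$. With $W$ independent of $(X,Y)$, define
$$Z_j=X+jha+\sigma W_{jh},\qquad D_n=h\sum_{j=0}^{K-1}\mathbb E|v_j^n(Z_j)-a|^2.$$

**Theorem 5.1 (Iteration complexity).** *Suppose $\kappa\ge1$ and $K\ge40\kappa^2(3+\log K)$. Then Algorithm 1 satisfies*

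$$
\sum_{n=1}^M\frac{2n\,\big(J_K(v^n)-J^*+\nu\big)}{M(M+1)}+\frac\lambda8D_{M+1}\le2\nu+2Lr+\zeta+\frac{2NT\epsilon^2}\lambda+\frac{2^{11}\kappa^2LcT}M. \tag{21}
$$

*In particular, for $0<\delta<1$, the right side is at most $8\delta LcT$ when*
$$\kappa=d/\delta^2,\qquad M\ge2^{11}d^2/\delta^5,\qquad r\le\delta cT,\qquad\zeta\le\delta LcT,\qquad\epsilon^2\le\delta L^2/N.$$
*For this choice, $K=O(d^2\delta^{-4}\log(ed/\delta))$ steps suffice.*

The unit $LcT$ is natural because the zero field has optimality gap at most $LcT/2$. On a compact $k$-dimensional manifold, $N=O(r^{-k})$. The exponent in the required regression accuracy therefore involves $k$ and not $d$.

Differentiating through the chain would give bounds that grow exponentially with the Lipschitz constants of the fields. The next lemma uses no regularity of the fields and has no dependence on $d$.

**Lemma 5.1.** *Under the assumptions of Theorem 5.1, for all Borel fields with $|v_j|\le c$ and all $\phi\in\Gamma$, we have $|g_j|\le16L\kappa$. Moreover, $Q_j(x,\cdot)$ is $\frac\lambda2$-strongly convex.*

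*Proof.* Rescale so that $L=\lambda=T=1$. Then $h=1/K$ and $\sigma^2=1/\kappa$. Gaussian integration by parts gives, in operator norm,

$$
\|\nabla P^iw\|_\infty\le\sqrt{\tfrac\kappa{ih}}\,\|w\|_\infty,\qquad
\|D^2P^iw\|_\infty\le\tfrac\kappa{ih}\|w\|_\infty,\qquad
\|D^2P^iw\|_\infty\le\sqrt{\tfrac{c_0\kappa}{ih}}\operatorname{Lip}(w), \tag{22}
$$

where $c_0=(\mathbb E|\mathcal N(0,1)|)^2=0.636\ldots$

Couple the chain with the chain of zero drift. This shows that $w_j=V_j-P^{K-j}\phi$ satisfies $|w_j|\le\frac32$, with $w_K=0$. In particular, $G=\max_j\|\nabla S_j\|_\infty$ is finite. We can also write $V_j=S_j+hq_j$ with $|q_j|\le\frac12+G$.

Let $m=\lceil K/(16\kappa)\rceil$ and $m'=\min(m,K-j)$. Iterating $S_j=P(S_{j+1}+hq_{j+1})$ gives

$$
S_j=P^{K-j}\phi+P^{m'}w_{j+m'}+h\sum_{i=1}^{m'-1}P^iq_{j+i}. \tag{23}
$$

The middle term vanishes if $m'<m$. Since $(m-1)h\le\frac1{16\kappa}\le mh$, the first bound in (22) yields
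$$G\le1+6\kappa+2\sqrt{\kappa(m-1)h}\,(\tfrac12+G)\le1+6\kappa+\tfrac12(\tfrac12+G).$$
Thus $G\le\frac52+12\kappa$, which gives $|g_j|\le16\kappa$ and $|q_j|\le15\kappa$.

Applying the other two bounds in (22) to (23), we obtain
$$h\|D^2S_j\|_\infty\le\sqrt{\frac\kappa K}+\frac{\kappa^2}K\big(24+15(1+\log K)\big)\le\frac1{\sqrt{120}}+\frac{15}{40}<\frac12.$$
Since $D_a^2Q_j=I+hD^2S_j$, this proves strong convexity. ∎

We now prove Theorem 5.1.

*Proof.* Evaluate all fields at $Z_j$, and write $\langle w,w'\rangle=h\sum_j\mathbb E[w_j\cdot w_j']$. Fix $n$, and let $V_j,Q_j$ correspond to $(v^n,\phi^n)$. Telescoping along $Z$ and applying Lemma 5.1 give

$$
\begin{aligned}
\mathbb E\big[\phi^n(Z_K)+\tfrac{\lambda T}2|a|^2-V_0(X)\big]
&=h\sum_j\mathbb E\big[Q_j(Z_j,a)-Q_j(Z_j,v^n_j(Z_j))\big]\\
&\ge\langle g^n,a-v^n\rangle+\tfrac\lambda4D_n.
\end{aligned} \tag{24}
$$

Replacing $a$ by $a^*$ changes each of the terminal and kinetic costs by at most $Lr$. Removing the noise changes the expected terminal cost by at most $\nu$. By step 1, the left side of (24) is therefore at most $J^*+2Lr+\nu+\zeta-J_K(v^n)$.

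The law of $(X,I^*)$ is at most $N$ times the law of $(X,I)$. Hence the law of $Z_j$ is at most $N\mu_j$, and $\|\hat g^n-g^n\|^2\le NT\epsilon^2$. Put
$$\Delta_n=J_K(v^n)-J^*+\nu,\qquad\mathcal E=2\nu+2Lr+\zeta+2NT\epsilon^2/\lambda.$$
Young's inequality now gives
$$\langle\hat g^n,v^n-a\rangle\ge\Delta_n-\mathcal E+\tfrac\lambda8D_n.$$
The projection $\Pi$ is nonexpansive and fixes $a$. Step 3 therefore yields
$$D_{n+1}\le\frac{n-1}{n+1}D_n-\frac{16(\Delta_n-\mathcal E)}{\lambda(n+1)}+\frac{2^{14}\kappa^2c^2T}{(n+1)^2}.$$
Multiply by $n(n+1)$ and sum over $n$. The terms in $D_n$ telescope, leaving
$$M(M+1)D_{M+1}+\frac{16}\lambda\sum_{n=1}^Mn(\Delta_n-\mathcal E)\le2^{14}M\kappa^2c^2T.$$
Multiplication by $\lambda/(8M(M+1))$ proves (21). ∎

## 6 Depth and noise determine when training can stall

Our examples use targets $\pi=\frac12(\delta_y+\delta_{-y})$. If $\rho$ is invariant under $x\mapsto-x$, then $\phi=L\operatorname{dist}(\cdot,\{\pm y\})$ is an optimal discriminator. Indeed, $\Lambda(\phi)=0$ and

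$$
D_f^{\Gamma_L}(\rho\|\pi)\le L\mathcal W_1(\rho,\pi)=\mathbb E_\rho\phi. \tag{25}
$$

### 6.1 A sharp threshold for spurious stationary points

Call $v$ *stationary* if, for some optimal discriminator, the exact projected gradient step fixes every $v_j$ almost everywhere. Recall the constant $c_0$ from (22).

**Theorem 6.1 (Sharp threshold).** *Let $\sigma>0$.*

1. *If $K\ge c_0\kappa$, then for every dimension, source and target, every stationary $v$ minimizes $J_K$.*
2. *If $K<c_0\kappa$, this fails in dimension one for a Gaussian source and some target with two atoms.*

*Proof.* Rescale so that $L=\lambda=T=1$.

*Part 1.* Fix the discriminator $\phi$ that makes $v$ stationary. Let $V_j^*$ be the optimal cost-to-go for $\phi$, which is $1$-Lipschitz. Suppose $V_{j+1}=V^*_{j+1}$ a.e. By (22),
$$D_a^2Q_j\ge\big(1-\sqrt{c_0\kappa/K}\big)I\ge0.$$
Stationarity then implies that $v_j(x)$ minimizes $Q_j(x,\cdot)$ over the unit ball, so $V_j=V_j^*$ a.e. By backward induction, every competitor $w$ satisfies $J_K(v)=\mathcal L_K(v,\phi)\le\mathcal L_K(w,\phi)\le J_K(w)$.

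*Part 2.* Take a centered Gaussian source and $\phi=\big||x|-y\big|$. Write $Q=Q_{K-1}$. As $y\to\infty$, the function $\partial_aQ(0,a)$ converges in $C^1([0,1])$ to
$$a-\mathbb P\big(|\xi|\le a\sqrt{\kappa/K}\big).$$
This limit is strictly convex, vanishes at $0$ with slope $1-\sqrt{c_0\kappa/K}<0$, and is positive at $1$. It therefore has a zero in $(0,1)$ with positive slope.

For large $y$, the even function $Q(0,\cdot)$ thus has two nondegenerate local minima in $(-1,1)$, of opposite signs. By the implicit function theorem, they continue to branches $a_-(x)<0<a_+(x)$. We have
$$\tfrac d{dx}Q(x,a_\pm(x))=-a_\pm(x)/h.$$
Hence $Q(x,a_-(x))>Q(x,a_+(x))$ on some interval $(0,x_0)$.

Set $v_{K-1}=a_-$ on this interval. At all other $x>0$, and then at the earlier steps in backward order, choose Borel minimizers of $Q_j(x,\cdot)$ over $[-1,1]$. Extend the fields oddly. The terminal law is symmetric, so $\phi$ is optimal by (25), and $v$ is stationary. Replacing $a_-$ by $a_+$ symmetrically keeps $\phi$ optimal and strictly lowers $J_K$. ∎

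### 6.2 Optimality indicators on trajectories can miss a suboptimal flow

The two indicators of [1] evaluate the HJ residual and the terminal mismatch only along generated trajectories. Without noise, both can vanish at a suboptimal flow. Related examples for flow matching appear in [20, 21].

Take $L=\lambda=T=1$, $\sigma=0$ and $y=(2,0)$. Let $\rho_0$ be uniform on the centered disc of radius $\frac12$. For a unit vector $e$ with $e\cdot y>0$, set
$$U(x,t)=|x-\operatorname{sgn}(x\cdot e)\,y|-\tfrac12(1-t),$$
and let $v=-\nabla U$ away from the line $x\cdot e=0$.

Each particle moves at unit speed toward its assigned atom, stays in its half-plane, and does not reach the atom. The Euler scheme is exact for every $K$. A particle assigned to $y$ ends with first coordinate at least $3/\sqrt{10}-\frac12>0$. Thus $U(\cdot,1)$ agrees with the optimal discriminator (25) near almost every endpoint, and $V=U$ near almost every trajectory.

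The backpropagated gradient and both indicators therefore vanish almost surely. Yet the objective equals
$$\mathbb E|X-\operatorname{sgn}(X\cdot e)\,y|-\tfrac12.$$
For $e\ne(1,0)$, this exceeds its value at $e=(1,0)$ by an amount independent of $K$.

This field is not stationary for (2), because $V$ jumps across the line $x\cdot e=0$. The balance laws retain exactly the part of the gradient that the sampled trajectories miss.

## 7 Discussion and conclusion

We proved that adversarial gradient training of deterministic $\mathcal W_1\oplus\mathcal W_2$ flows exists globally and converges to the optimal flow for every target with a first moment. The mechanism is formula (12). At each training time, the generator exactly minimizes a weighted average of its past objectives plus a decaying penalty for leaving its initialization. Local descent thus performs a global optimization, and (8) explains why the HJ residual decreases although it is absent from the loss.

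The results concern the gradient in function space, applied throughout the domain or fitted on the restart distributions. They do not cover ordinary gradient descent on the weights of a fixed network. Theorem 5.1 bounds the number of discriminator fits and regressions and the accuracy they need, but not the cost of solving them. We do not claim that its exponents are optimal. It remains open whether a polynomial rate holds down to the threshold of Theorem 6.1, and whether restarts can be avoided.
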